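# Sharp error estimates for the modified steepest descent method with frozen derivative under Hölder-type source conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** George and Sabari introduced a steepest descent method for nonlinear ill-posed equations in which the derivative is frozen at the initial guess and the step size depends on a parameter $q$. They stated the error estimate $O(k^{-\nu})$ under a Hölder-type source condition with $0<2\nu<\frac12-q$. We prove this estimate for all $0\le q\le\frac12$ and $0<\nu<\frac12$, assuming a step size restriction and two cone conditions centred at the solution. A Dini condition gives the endpoint $\nu=\frac12$ as well. All these hypotheses follow from their range invariance assumption near the solution, with a weaker bound on its constant. Under the same hypotheses, the discrepancy principle with a parameter above an explicit threshold yields the order $\delta^{2\nu/(2\nu+1)}$. The source element need not be small. Examples show that the exponents are best possible and that the method saturates at $\nu=\frac12$.

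**Key words and phrases.** nonlinear ill-posed problem; steepest descent method; frozen derivative; source condition; discrepancy principle; saturation.

## 1. Introduction

Let $X,Y$ be real Hilbert spaces and $F:D(F)\subseteq X\to Y$. We consider the ill-posed equation
$$F(x)=y, \tag{1.1}$$
given data $y^\delta$ with $\|y-y^\delta\|\le\delta$. Throughout, $\hat x$ is a solution, $x_0\ne\hat x$ is an initial guess, $K=F'(x_0)\neq0$ and $A=K^*K$. Convergence rates are usually sought under one of the source conditions
$$x_0-\hat x=(F'(\hat x)^*F'(\hat x))^\nu v, \tag{1.2}$$
$$x_0-\hat x=(F'(x_0)^*F'(x_0))^\nu v. \tag{1.3}$$

Hanke, Neubauer and Scherzer [7] proved optimal rates for Landweber iteration under (1.2), for $\nu\le\frac12$ and small $\|v\|$. For steepest descent, convergence is due to Scherzer [13], and the rate for $\nu=\frac12$ and exact data to Neubauer and Scherzer [11]. Jin [10] obtained $O(\sqrt\delta)$ for $\nu=\frac12$ without smallness of $v$, allowing adaptive step sizes with a fixed upper bound; see also [3]. These methods evaluate a new derivative at each step. Frozen versions of the Landweber and Gauss–Newton methods are studied in [14] and [9], and modified steepest descent and minimal error methods in [4, 12].

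In [5], George and Sabari proposed the method
$$x_{k+1}=x_k+\alpha_ks_k,\qquad s_k=-K^*(F(x_k)-y),\qquad \alpha_k=\frac{\|s_k\|^2}{\|A^qs_k\|^2} \tag{1.4}$$
with $0<q<\frac12$. We allow $0\le q\le\frac12$. This includes frozen Landweber iteration ($q=0$) and the method of [4] ($q=\frac12$), for which [4] treats $\nu=\frac12$. Put $B=\|K\|^{1-2q}$. The assumption in [5] is range invariance:

- $(\mathcal A_1)$ $F'(x)=R(x,x')F'(x')$ with $\|R(x,x')-I\|\le C\|x-x'\|$ for all $x,x'$ in the ball $B(x_0,\rho)\subseteq D(F)$.

Theorem 2.3 of [5] states that $\|x_k-\hat x\|=O(k^{-\nu})$ under $(\mathcal A_1)$ and (1.3), provided
$$0<2\nu<\tfrac12-q\qquad\text{and}\qquad B^2(1+C\rho)^2<2(1-C\rho). \tag{1.5}$$
Thus $\nu<\frac14$, and the range of $\nu$ disappears as $q\to\frac12$. The proof there also infers summability from square summability, in [5, (2.15)], so we use no result of [5].

Let $d=\|x_0-\hat x\|$ and let $U$ be the closed ball of radius $d$ about $\hat x$. We suppose $U\subseteq D(F)$ and work with the following assumptions $(\mathcal B)$.

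- $(\mathcal B_1)$ There are $0<\gamma\le\kappa$ with $B^2<2\gamma$ such that, for $x\in U$,
$$\Big\|K(x-\hat x)-\tfrac{\kappa+\gamma}2(F(x)-y)\Big\|\le\tfrac{\kappa-\gamma}2\|F(x)-y\|.$$
- $(\mathcal B_2)$ There are a bounded linear operator $L$ and a nondecreasing function $\omega\geq0$ with $\omega(0+)=0$ such that, for $x\in U$,
$$\|F(x)-y-L(x-\hat x)\|\le\omega(\|x-\hat x\|)\,\|F(x)-y\|.$$
- $(\mathcal B_3)$ $\int_0^d\omega(s)\,ds/s\le\Omega<\infty$.

These conditions compare $x$ with $\hat x$ only, and the ratio $\kappa/\gamma$ may be arbitrarily large. All three follow from $(\mathcal A_1)$ if $d\le\rho/2$, which keeps the iterates in $B(x_0,\rho)$, and
$$C\rho<\min\{1,\;2B^{-2}-1\} \tag{1.6}$$
(Lemma 2.1). This is weaker than the second condition in (1.5). For $B=1$ it reads $C\rho<1$ instead of $C\rho<\sqrt5-2$.

Under $(\mathcal B_1)$–$(\mathcal B_3)$ and either (1.2) or (1.3), we prove for all $0\le q\le\frac12$ and $0<\nu\le\frac12$ that
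$$\|x_k-\hat x\|\le c\,\|K\|^{4q\nu}\|v\|\,(k+1)^{-\nu}$$
(Theorem 2.8). For noisy data, the discrepancy principle with $\tau>2\kappa/(2\gamma-B^2)$ gives
$$\|x^\delta_{k_*}-\hat x\|\le c\,\|v\|^{\frac1{2\nu+1}}\delta^{\frac{2\nu}{2\nu+1}}$$
(Theorem 3.1). The constants depend only on $\gamma,\kappa,B,\Omega$ and $\tau$. For $\nu<\frac12$, the rates persist without $(\mathcal B_3)$. Example 4.1 shows that, under $(\mathcal A_1)$ and (1.3), the worst-case order is exactly $k^{-\min\{\nu,1/2\}}$ for every $\nu>0$ and $0\le q\le\frac12$.

The difficulty comes from freezing the derivative. Near $\hat x$ the iteration is governed by $T=F'(x_0)^*F'(\hat x)$. This operator need not be self-adjoint, and its distance from $A$ does not decrease during the iteration. Moreover, the step sizes have no a priori upper bound. We follow the classical idea, familiar from conjugate gradients [2], of splitting the error into two spectral parts and bounding the upper part by the residual. Since spectral projections are unavailable, we use the standard sectorial functional calculus [6] with the filter $1/\Gamma(1+z)$. This filter decays fast enough to control the iteration polynomial for arbitrary positive steps.

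Section 2 contains the error analysis and the result for exact data. Section 3 treats noisy data, and Section 4 gives examples.

## 2. Error analysis of method (1.4)

We first relate the two sets of assumptions.

**LEMMA 2.1.** *Let $(\mathcal A_1)$ hold on the closed ball $B(x_0,\rho)$, let $d\le\rho/2$, and assume (1.6). Then $(\mathcal B_1)$–$(\mathcal B_3)$ hold with $\gamma=(1+C\rho)^{-1}$, $\kappa=(1-C\rho)^{-1}$ and $\Omega=\frac13$.*

*Proof.* Let $x\in U\subseteq B(x_0,\rho)$, $e=x-\hat x$ and $r=F(x)-y=\int_0^1F'(\hat x+se)e\,ds$. By $(\mathcal A_1)$, $\|r-Ke\|\le C\rho\|Ke\|$. After squaring, this becomes $\langle Ke-\gamma r,Ke-\kappa r\rangle\le0$, which is the inequality in $(\mathcal B_1)$. Condition (1.6) gives $B^2<2\gamma$.

With $L=F'(\hat x)$, we also have $\|r-Le\|\le\frac C2\|e\|\|Le\|\le\frac14\|Le\|$. Hence $\|Le\|\le\frac43\|r\|$, and we may take $\omega(s)=\frac23Cs$. ∎

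For the rest of this section, assume $(\mathcal B_1)$ and $(\mathcal B_2)$. The first condition implies
$$\gamma\|F(x)-y\|\le\|K(x-\hat x)\|\le\kappa\|F(x)-y\|,$$
so the second gives $L=F'(\hat x)$. Put $x=\hat x+sh$ in $(\mathcal B_1)$, divide by $s$, and let $s\downarrow0$. This yields
$$\langle Lh,Kh\rangle\ge\gamma\|Lh\|^2,\qquad \gamma\|Lh\|\le\|Kh\|\le\kappa\|Lh\|\qquad(h\in X). \tag{2.1}$$
In particular,
$$\|L(x-\hat x)\|\le\frac\kappa\gamma\|F(x)-y\|\qquad(x\in U), \tag{2.2}$$
so we may assume that $\omega\le\bar\omega:=1+\kappa/\gamma$.

We measure smoothness by Peetre's functional, which is a form of the approximate source conditions of [8]:
$$\Psi(t)=\inf_{u\in Y}\Big\{\|x_0-\hat x-K^*u\|+\frac{\|u\|}{\sqrt t}\Big\},\qquad t>0.$$
The function $\Psi$ is nonincreasing, while $\sqrt t\,\Psi(t)$ is nondecreasing.

**LEMMA 2.2.** *If (1.2) or (1.3) holds with $0<\nu\le\frac12$, then $\Psi(t)\le c_0\|v\|t^{-\nu}$, where $c_0=2\max\{1,1/\gamma\}$.*

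*Proof.* Let $J=L$ or $J=K$, respectively. Let $P$ be the spectral projection of $J^*J$ for $(1/t,\infty)$, and put $u'=J(J^*J)^{\nu-1}Pv$. Then
$$\|x_0-\hat x-J^*u'\|\le t^{-\nu}\|v\|,\qquad \|u'\|\le t^{1/2-\nu}\|v\|.$$
This settles the case $J=K$. For $J=L$ we argue as in Douglas' lemma [1]. By (2.1), the functional $Kh\mapsto\langle Lh,u'\rangle$ is well defined and has norm at most $\|u'\|/\gamma$. Hence $L^*u'=K^*u$ for some $u$ with $\|u\|\le\|u'\|/\gamma$. ∎

The next lemmas cover exact and noisy data together. Let $\delta\ge0$, and let $x_k$ denote the iterates of (1.4) with $y^\delta$ in place of $y$. Fix
$$\tau>\frac{2\kappa}{2\gamma-B^2},\qquad \mu:=2\gamma-B^2-\frac{2\kappa}\tau>0, \tag{2.3}$$
and note that $\tau>1$. Put
$$e_k=x_k-\hat x,\qquad E_k=\|e_k\|,\qquad r_k=F(x_k)-y^\delta,\qquad t_k=\sum_{j<k}\alpha_j.$$
Let $k_*$ be the first index with $\|r_k\|\le\tau\delta$, and let $k_*=\infty$ if there is none. For $k<k_*$ we have $\|F(x_k)-y\|\le2\|r_k\|$.

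We begin with the usual monotonicity argument (cf. [7, 13]).

**LEMMA 2.3.** *For $k<k_*$, the step (1.4) is well defined, $\alpha_k\ge\|K\|^{-4q}$, $x_{k+1}\in U$, and*
$$E_{k+1}^2+\mu\alpha_k\|r_k\|^2\le E_k^2. \tag{2.4}$$

*Proof.* Suppose $x_k\in U$, as is the case for $k=0$. By $(\mathcal B_1)$,
$$\langle Ke_k,r_k\rangle\ge\tfrac{\kappa+\gamma}2(\|r_k\|-\delta)\|r_k\|-\tfrac{\kappa-\gamma}2(\|r_k\|+\delta)\|r_k\|\ge\Big(\gamma-\frac\kappa\tau\Big)\|r_k\|^2>0.$$
Hence $s_k\ne0$. Moreover,
$$\|s_k\|^2=-\langle Ks_k,r_k\rangle\le B\|A^qs_k\|\|r_k\|.$$
Thus $A^qs_k\ne0$ and
$$\|K\|^{-4q}\le\alpha_k\le B^2\|r_k\|^2/\|s_k\|^2. \tag{2.5}$$
Inserting these bounds into $E_{k+1}^2=E_k^2-2\alpha_k\langle Ke_k,r_k\rangle+\alpha_k^2\|s_k\|^2$ proves (2.4), and therefore $x_{k+1}\in U$. ∎

Now let $T=K^*L$ and $\vartheta_0=\arccos(\gamma/\kappa)$. Put $\vartheta=\frac12(\vartheta_0+\frac\pi2)<\frac\pi2$ and
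$$S=\{z\in\mathbb C:|z|\le1\}\cup\{z:|\arg z|\le\vartheta\}.$$
For an entire function $f$, write $|f|_S=\sup_{z\in S}(1+|z|)|f(z)|$. The operator $f(tT)$ is defined by the power series of $f$ on the complexification of $X$.

**LEMMA 2.4.** *There is $M=M(\gamma,\kappa)$ such that, for $t>0$ and entire $f$ with $|f|_S<\infty$,*
$$\|f(tT)\|\le M|f|_S,\qquad \|f(tT)K^*\|\le M|f|_S/\sqrt t.$$

*Proof.* For complex $h$, (2.1) gives
$$\operatorname{Re}\langle Th,h\rangle\ge\gamma\|Lh\|^2\ge\gamma\kappa^{-2}\|Kh\|^2,\qquad |\langle Th,h\rangle|\le\kappa\|Lh\|^2.$$
So $\langle Th,h\rangle$ lies in the closed sector of half-angle $\vartheta_0$. Put $\sigma=\sin\frac{\vartheta-\vartheta_0}2$. If two complex numbers $a,b$ make an angle of at least $\vartheta-\vartheta_0$, then $|a-b|\ge\sigma(|a|+|b|)$. Hence, for $z\ne0$ with $|\arg z|\ge\vartheta$,
$$|\langle(z-tT)h,h\rangle|\ge\sigma\big(|z|\|h\|^2+t\gamma\kappa^{-2}\|Kh\|^2\big).$$
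By the Lax–Milgram lemma, $z-tT$ is invertible. For $h=(z-tT)^{-1}K^*w$, the left side is at most $\|w\|\|Kh\|$. Young's inequality then gives the second of the bounds
$$\|(z-tT)^{-1}\|\le\frac1{\sigma|z|},\qquad \|(z-tT)^{-1}K^*\|\le\frac{\kappa}{2\sigma\sqrt{\gamma t|z|}}. \tag{2.6}$$

The spectrum of $tT$ lies in the interior of $S$. Apply Cauchy's formula on $S\cap\{|z|\le R\}$ and let $R\to\infty$. The outer arc contributes $O(1/R)$, so
$$f(tT)=\frac1{2\pi i}\int_{\partial S}f(z)(z-tT)^{-1}\,dz.$$
On $\partial S$ we have $|z|\ge1$ and (2.6) applies. Since $(1+|z|)^{-1}|z|^{-1/2}$ is integrable there, both assertions follow. ∎

Define the linearization errors and their weighted sums by
$$w_j=r_j-Le_j,\qquad W_k=\sum_{j<k}\alpha_j\|w_j\|.$$

**LEMMA 2.5.** *For each $\varepsilon>0$ there is $c_\varepsilon$, depending only on $\varepsilon,\gamma,\kappa$, such that*
$$E_k\le\varepsilon\sqrt t\,\|F(x_k)-y\|+c_\varepsilon\Big(\Psi(t)+\frac{W_k}{\sqrt t}\Big)$$
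*for all finite $k\le k_*$ and all positive $t\ge t_k$.*

*Proof.* The function $\phi(z)=1/\Gamma(1+z)$ is entire and $\phi(0)=1$. By Stirling's formula,
$$\log|\phi(z)|\le-(\cos\vartheta)\,|z|\log|z|+O(|z|)\qquad(|\arg z|\le\vartheta,\ |z|\ge1).$$
Consequently, for every $\theta>0$,
$$N_\theta:=\sup_{z\in S}(1+|z|)e^{|z|}|\phi(\theta z)|<\infty.$$
Also, $\phi_1(z)=(1-\phi(z))/z$ is entire and $|\phi_1|_S<\infty$. By Lemma 2.4 and (2.2),
$$\|e_k-\phi(\theta tT)e_k\|=\theta t\,\|\phi_1(\theta tT)K^*Le_k\|\le M|\phi_1|_S\frac\kappa\gamma\sqrt{\theta t}\,\|F(x_k)-y\|.$$
Choose $\theta$ so that the right side is at most $\varepsilon\sqrt t\,\|F(x_k)-y\|$.

Next, the iteration reads $e_{j+1}=(I-\alpha_jT)e_j-\alpha_jK^*w_j$. With
$$f_i(z)=\phi(\theta z)\prod_{l=i}^{k-1}\Big(1-\frac{\alpha_lz}t\Big),\qquad 0\le i\le k,$$
we therefore have
$$\phi(\theta tT)e_k=f_0(tT)e_0-\sum_{j<k}\alpha_jf_{j+1}(tT)K^*w_j.$$
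Since $t\ge t_k$, each product has modulus at most $e^{|z|}$, so $|f_i|_S\le N_\theta$. Write $e_0=(e_0-K^*u)+K^*u$, apply Lemma 2.4, and take the infimum over $u$. This gives
$$\|\phi(\theta tT)e_k\|\le MN_\theta\big(\Psi(t)+W_k/\sqrt t\big).\qquad∎$$

We now remove the residual term. When the residual is large, (2.4) already gives enough decay.

**LEMMA 2.6.** *There is $c_1=c_1(\gamma,\kappa,\mu)$ such that, for $k<k_*$,*
$$\sqrt{t_{k+1}}\,E_k\le c_1G_k,\qquad G_k:=\sqrt{t_{k+1}}\,\Psi(t_{k+1})+W_k.$$

*Proof.* The sequence $G_k$ is nondecreasing. Call $k$ *slow* if $\mu t_{k+1}\|r_k\|^2\le2E_k^2$. For slow $k$, apply Lemma 2.5 with $t=t_{k+1}$ and $\varepsilon=\sqrt{\mu/32}$. The residual term is at most $E_k/2$, so
$$\sqrt{t_{k+1}}\,E_k\le2c_\varepsilon G_k.$$

If $k$ is not slow, (2.4) gives $E_{k+1}^2<(1-2\alpha_k/t_{k+1})E_k^2$. In particular $2\alpha_k<t_{k+1}$, and hence
$$k\ne0,\qquad t_{k+1}<2t_k,\qquad t_{k+1}E_{k+1}^2\le t_kE_k^2.$$
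Thus $0$ is slow. If $m$ is the last slow index before such a $k$, then
$$t_{k+1}E_k^2\le2t_kE_k^2\le2t_{m+1}E_{m+1}^2\le2t_{m+1}E_m^2\le8c_\varepsilon^2G_k^2.$$
Take $c_1=3c_\varepsilon$. ∎

It remains to bound $W_k$ without any smallness assumption. We consider two cases.

- **(a)** $(\mathcal B_3)$ holds. Put $\Phi=\Psi$.
- **(b)** (1.2) or (1.3) holds with $0<\nu<\frac12$. Put $\Phi(t)=c_0\|v\|t^{-\nu}$.

In both cases $\Psi\le\Phi$, the function $\Phi$ is nonincreasing, and $\sqrt t\,\Phi(t)$ is nondecreasing. Let $H(t)=\sqrt t\,\Phi(t)+\delta t$.

**LEMMA 2.7.** *In either case there are constants $c_2,c_3$ such that*
$$W_n\le c_2H(t_n)\qquad(1\le n\le k_*,\ n<\infty), \tag{2.7}$$
$$E_k\le c_3\big(\Phi(t)+\delta\sqrt t\big)\qquad(k<k_*,\ t_k\le t\le t_{k+1},\ t>0). \tag{2.8}$$
*They depend only on $\gamma,\kappa,\mu,\Omega$ in case (a), and only on $\gamma,\kappa,\mu,\nu,\omega,d$ in case (b).*

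*Proof.* If $k=0$ or $W_k\le QH(t_k)$, where $Q\geq0$, then Lemma 2.6 gives
$$E_k\le c_1(1+Q)H(t)/\sqrt t\qquad(t_k\le t\le t_{k+1},\ t>0). \tag{2.9}$$
So it suffices to prove (2.7).

Fix $n$. Put $a_k=\sqrt{t_{k+1}}E_k$ and $V_k=\sum_{j<k}\alpha_j\omega(E_j)\|r_j\|$. By $(\mathcal B_2)$, $W_k\le2V_k+\delta t_k$. Lemma 2.6 therefore yields
$$a_k\le c_1\big(H(t_n)+2V_k\big)\qquad(k<n). \tag{2.10}$$

Choose $\lambda\in(0,1)$ with $2c_1\bar\omega\sqrt{(\lambda^{-2}-1)/\mu}=\frac12$. Since $E_j$ is positive and decreasing for $j<n$, the sets
$$I_i=\{j<n:\lambda^{i+1}d<E_j\le\lambda^id\},\qquad i\ge0,$$
partition $\{0,\dots,n-1\}$ into consecutive blocks, some possibly empty. Put $\omega_i=\omega(\lambda^id)$ and $Z_i=\max_{j\in I_i}a_j$, with $Z_i=0$ for an empty block.

If $m=\max I_i$, the Cauchy–Schwarz inequality and (2.4) give
$$\sum_{j\in I_i}\alpha_j\|r_j\|\le\sqrt{t_{m+1}/\mu}\;\lambda^id\le\frac{Z_i}{\lambda\sqrt\mu}. \tag{2.11}$$
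In the same way, for $k\in I_i$,
$$\sum_{j\in I_i,\ j<k}\alpha_j\|r_j\|\le\sqrt{t_k(\lambda^{2i}d^2-E_k^2)/\mu}\le\sqrt{(\lambda^{-2}-1)/\mu}\;a_k.$$
By the choice of $\lambda$, the block containing $k$ contributes at most $a_k/2$ to the right side of (2.10). With $\beta=4c_1/(\lambda\sqrt\mu)$, we obtain
$$Z_i\le Y_i:=2c_1H(t_n)+\beta\sum_{l<i}\omega_lZ_l.$$
Thus $Y_{i+1}\le(1+\beta\omega_i)Y_i$, and so
$$Y_i\le2c_1\Pi_iH(t_n),\qquad \Pi_i:=\exp\Big(\beta\sum_{l<i}\omega_l\Big).$$
By (2.11), the blocks $I_0,\dots,I_{i-1}$ contribute at most $Y_i/(4c_1)$ to $V_n$. On the later blocks, $\omega(E_j)\le\omega_i$. Hence, for every $i$,
$$W_n\le(1+\Pi_i)H(t_n)+2\omega_i\sum_{j<n}\alpha_j\|r_j\|. \tag{2.12}$$

*Case (a).* Monotonicity of $\omega$ gives $\sum_{l\ge0}\omega_l\le\bar\omega+\Omega/\log(1/\lambda)$. Letting $i\to\infty$ in (2.12) proves (2.7).

*Case (b).* Fix a finite $N$ with $1\le N\le k_*$, and let $Q=\max_{1\le n\le N}W_n/H(t_n)$. Define $\bar r(t)=\|r_j\|$ on $[t_j,t_{j+1})$. Let $n\le N$ and $0<s\le t_n/2$, and choose $k$ with $t_k\le s<t_{k+1}$. By the Cauchy–Schwarz inequality, (2.4) and (2.9),
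$$\int_s^{2s}\bar r(t)\,dt\le\sqrt{s/\mu}\,E_k\le c_1\mu^{-1/2}(1+Q)H(s).$$
Sum over $s=2^{-l}t_n$, $l\ge1$, using $H(2^{-l}t_n)\le2^{-l(1/2-\nu)}H(t_n)$. This gives
$$\sum_{j<n}\alpha_j\|r_j\|\le c_\nu(1+Q)H(t_n),\qquad c_\nu=\frac{c_1\mu^{-1/2}}{2^{1/2-\nu}-1}.$$
Choose $i$ with $4c_\nu\omega_i\le1$. Then (2.12) gives $Q\le1+\Pi_i+\frac12(1+Q)$. Thus $Q\le3+2\Pi_i$, independently of $N$. ∎

We can now state the main result. If $F(x_k)=y$ for some $k$, we keep the sequence constant from that index on.

**THEOREM 2.8.** *Let $0\le q\le\frac12$, assume $(\mathcal B_1)$ and $(\mathcal B_2)$, and let $x_k$ be given by (1.4) with exact data.*

*(i) If $(\mathcal B_3)$ holds, there is $c=c(\gamma,\kappa,B,\Omega)$ such that, for all $k\ge0$,*
$$\|x_k-\hat x\|\le c\,\Psi\big(\|K\|^{-4q}(k+1)\big).$$
*If also (1.2) or (1.3) holds with $0<\nu\le\frac12$, then*
$$\|x_k-\hat x\|\le c\,\|K\|^{4q\nu}\|v\|\,(k+1)^{-\nu}. \tag{2.13}$$

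*(ii) Without $(\mathcal B_3)$, estimate (2.13) holds under (1.2) or (1.3) for $0<\nu<\frac12$, with $c$ depending on $\gamma,\kappa,B,\nu,\omega,d$.*

*In particular, under the hypotheses of Lemma 2.1 and either source condition, (2.13) holds for all $0<\nu\le\frac12$, with $c$ depending only on $C\rho$ and $B$.*

*Proof.* Take $\delta=0$ and $\tau=4\kappa/(2\gamma-B^2)$. For $k<k_*$, use (2.8) with $t=t_{k+1}\ge\|K\|^{-4q}(k+1)$, together with Lemma 2.2.

If $k\ge k_*$, then $Ke_k=0$ and $e_0-e_k\in R(K^*)$. Hence $E_k^2=\langle e_k,e_0-K^*u\rangle$ for every $u$, and so $E_k\le\Psi(t)$ for every $t>0$. ∎

**REMARK 2.9.** The step sizes enter the proofs only through (2.5). The results of Sections 2 and 3 therefore hold for any rule satisfying $0<\underline\alpha\le\alpha_k\le B^2\|r_k\|^2/\|s_k\|^2$ for some $B$ with $B^2<2\gamma$, with $\underline\alpha$ in place of $\|K\|^{-4q}$. This includes the frozen minimal error method when $\gamma>\frac12$.

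Part (i) also covers other source conditions. Suppose $x_0-\hat x=f(A)v$, where $f\geq0$ is nondecreasing and $f(s)/\sqrt s$ is nonincreasing. Then the proof of Lemma 2.2 gives $\Psi(t)\le2\|v\|f(1/t)$.

## 3. Convergence rate of method (1.4) with noisy data

Let $\delta>0$. We now write $x_k^\delta$ for the iterates and stop them by the discrepancy principle
$$\|F(x_{k_*}^\delta)-y^\delta\|\le\tau\delta<\|F(x_k^\delta)-y^\delta\|,\qquad 0\le k<k_*.$$

**THEOREM 3.1.** *Let $0\le q\le\frac12$, assume $(\mathcal B_1)$ and $(\mathcal B_2)$, and let $\tau>2\kappa/(2\gamma-B^2)$. Then $k_*$ is finite.*

*(i) If $(\mathcal B_3)$ holds, there is $c=c(\gamma,\kappa,B,\Omega,\tau)$ such that*
$$\|x_{k_*}^\delta-\hat x\|\le c\inf_{u\in Y}\Big\{\|x_0-\hat x-K^*u\|+\sqrt{\delta\|u\|}\Big\}. \tag{3.1}$$
*If also (1.2) or (1.3) holds with $0<\nu\le\frac12$, then*
$$\|x_{k_*}^\delta-\hat x\|\le c\,\|v\|^{\frac1{2\nu+1}}\delta^{\frac{2\nu}{2\nu+1}},\qquad k_*\le c\,\|K\|^{4q}\Big(\frac{\|v\|}\delta\Big)^{\frac2{2\nu+1}}. \tag{3.2}$$

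*(ii) Without $(\mathcal B_3)$, the estimates (3.2) hold under (1.2) or (1.3) for $0<\nu<\frac12$, with $c$ depending on $\gamma,\kappa,B,\tau,\nu,\omega,d$.*

*Proof.* By Lemma 2.3, $k_*\mu\|K\|^{-4q}\delta^2\le d^2$, so $k_*$ is finite. Put $t_*=t_{k_*}$, and let $\Phi$ be as in case (a) or (b). We show that
$$E_{k_*}\le c\big(\Phi(t)+\delta\sqrt t\big)\qquad\text{for all }t>0. \tag{3.3}$$
If $k_*=0$, this is Lemma 2.5 with $\varepsilon=1$. Suppose that $k_*\ge1$.

Let $\theta=\min\{\frac12,\mu/(8c_3^2)\}$, and choose $k$ with $t_k\le\theta t_*<t_{k+1}$. By (2.4) and (2.8),
$$\sqrt{\mu/2}\;\delta\sqrt{t_*}\le\Big(\mu\sum_{j=k}^{k_*-1}\alpha_j\|r_j\|^2\Big)^{1/2}\le E_k\le c_3\Phi(\theta t_*)+c_3\sqrt\theta\,\delta\sqrt{t_*}.$$
The last term is at most half of the left side, and $\Phi(\theta t_*)\le\theta^{-1/2}\Phi(t_*)$. Therefore
$$\delta\sqrt{t_*}\le c\,\Phi(t_*). \tag{3.4}$$

By (2.7) and (3.4), $W_{k_*}\le c\sqrt{t_*}\,\Phi(t_*)\le c\sqrt t\,\Phi(t)$ for $t\ge t_*$. Also $\|F(x_{k_*}^\delta)-y\|\le(\tau+1)\delta$. Lemma 2.5 with $\varepsilon=1$ now proves (3.3) for $t\ge t_*$. For $t<t_*$, use (3.3) at $t_*$ together with (3.4) to get $E_{k_*}\le c\,\Phi(t_*)\le c\,\Phi(t)$.

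In case (a), minimizing (3.3) over $t$ gives (3.1). Under a source condition we have $\Phi(t)\le c_0\|v\|t^{-\nu}$ in both cases. The choice $t=(\|v\|/\delta)^{2/(2\nu+1)}$ in (3.3) gives the first estimate in (3.2). The second follows from (3.4) and $t_*\ge\|K\|^{-4q}k_*$. ∎

**REMARK 3.2.** For noisy data, [5] also assumes
$$\|F(x)-F(x')-K(x-x')\|\le\eta\|F(x)-F(x')\|.$$
The case $x'=\hat x$ is the inequality in $(\mathcal B_1)$ with $\gamma=1-\eta$ and $\kappa=1+\eta$. Our threshold for $\tau$ is then $2(1+\eta)/(2-2\eta-B^2)$, the same as in [5].

## 4. Examples

The first example shows that the exponents cannot be improved. It also shows that $\nu>\frac12$ in (1.3) brings no further gain in the exponent, however weak the nonlinearity.

**EXAMPLE 4.1.** *Let $0\le q\le\frac12$, $\nu>0$, $\bar\nu=\min\{\nu,\frac12\}$ and $0<\epsilon<1$. There is $c>0$ with the following property. For each $p=(p_n)_{n\ge0}$ in the unit ball of $\ell^2$, there is a smooth problem with compact derivatives and $\|K\|=1$ such that the hypotheses of Lemma 2.1 hold with $C\rho\le\epsilon$, condition (1.3) holds with $1\le\|v\|\le2$, and*
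$$\|x_k-\hat x\|\ge c\,|p_{n(k)}|\,k^{-\bar\nu},\qquad n(k)=\lceil\log_2k\rceil,\quad k\ge1. \tag{4.1}$$

*Proof.* Fix smooth functions $\chi,g:\mathbb R\to\mathbb R$ with $\chi(\xi)=\xi$ and $g(\xi)=0$ for $|\xi-1|\ge\frac12$, and with
$$\chi(1)=g(1)=1,\qquad \chi'(1)=g'(1)=0.$$
Let $0<\eta\le\frac1{10}$ and $\bar\alpha=1+4/\eta^2$. Choose $\lambda_0>0$ with $\bar\alpha\lambda_0\le\frac12$ and, if $q>0$, with $\lambda_0^{2q}\le\frac14$. Put $\lambda_n=2^{-n}\lambda_0$ and $\Lambda=\operatorname{diag}(\lambda_n)$.

On $X=Y=\mathbb R\oplus\ell^2$, define
$$F(\xi,z)=\big(\xi+\eta\chi(\xi),\ \Lambda^{1/2}z+\eta g(\xi)p'\big),\qquad \hat x=0,\qquad x_0=(1,z_0).$$
Here $(z_0,p')=(\eta\Lambda^\nu p,\,0)$ if $\nu\le\frac12$, and $(z_0,p')=(0,\,p)$ if $\nu>\frac12$. Then $K=\operatorname{diag}(1,\Lambda^{1/2})$ and $B=1$. Condition (1.3) holds with $v=(1,\eta p)$ or $v=(1,0)$, respectively.

We have $F'(\xi,z)=(I+\eta N(\xi))K$, where $N(\xi)(a,h)=a\,(\chi'(\xi),g'(\xi)p')$. The map $N$ is bounded and Lipschitz, uniformly in $p$. For small $\eta$, the operators $R=(I+\eta N(\xi))(I+\eta N(\xi'))^{-1}$ therefore give $(\mathcal A_1)$ on all of $X$ with $C=O(\eta)$. Take $\rho=3$, and take $\eta$ so small that $C\rho\le\epsilon$.

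Write $x_k=(\xi_k,z_k)$. Whenever $\xi_k=1$ or $0<|\xi_k|\le\frac12$, we have $s_k=-((1+\eta)\xi_k,\zeta_k)$ for some $\zeta_k\in\ell^2$. With $u_k=\|\zeta_k\|/((1+\eta)|\xi_k|)$,
$$1\le\frac{1+u_k^2}{1+\lambda_0^{2q}u_k^2}\le\alpha_k\le1+u_k^2. \tag{4.2}$$

For $k=0$ we have $\zeta_0=\Lambda z_0+\eta\Lambda^{1/2}p'$, so $1\le\alpha_0\le1+\lambda_0$. It follows that
$$\eta\le|\xi_1|\le\eta+2\lambda_0,\qquad \|z_1\|\le\eta,\qquad |z_{1,n}|\ge\tfrac\eta2\lambda_n^{\bar\nu}|p_n|.$$
In particular $\|x_1\|<\frac12$, and Lemma 2.3 gives $|\xi_k|<\frac12$ for all $k\ge1$. For these $k$,
$$\zeta_k=\Lambda z_k,\qquad z_{k+1}=(I-\alpha_k\Lambda)z_k,\qquad |\xi_{k+1}|=\big((1+\eta)\alpha_k-1\big)|\xi_k|\ge\eta|\xi_k|>0.$$

We claim that $\alpha_k\le\bar\alpha$ for all $k\ge1$. This is clear for $q=0$. For $q>0$, we show by induction that $u_k\le2/\eta$, starting from $u_1\le1$. If $u_k\le2/\eta$, then $\alpha_k\le\bar\alpha$ by (4.2), so $\|\zeta_{k+1}\|\le\|\zeta_k\|$. There are two possibilities.

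- If $u_k\le2$, then $u_{k+1}\le u_k/\eta\le2/\eta$.
- If $u_k>2$, then (4.2) gives $\alpha_k\ge2$. Hence $|\xi_{k+1}|\ge|\xi_k|$ and $u_{k+1}\le u_k$.

This proves the claim. Finally, for $n=n(k)$ we have $\lambda_0/(2k)<\lambda_n\le\lambda_0/k$, and so
$$\|x_k\|\ge|z_{k,n}|\ge(1-k\bar\alpha\lambda_n)|z_{1,n}|\ge\frac\eta4\Big(\frac{\lambda_0}{2k}\Big)^{\bar\nu}|p_n|.\qquad∎$$

Taking $p$ to be the $n(k)$-th unit vector shows that the worst-case error at step $k$ has exact order $k^{-\bar\nu}$. Taking $p_n=1/(2n+2)$ gives a single problem with
$$\|x_k-\hat x\|\ge c\,k^{-\bar\nu}/\log(k+1)\qquad\text{for all }k\geq1.$$
For $\nu>\frac12$, the initial error is an eigenvector of $A$, so (1.3) holds with every exponent.

The same problems settle the noisy case. Take $y^\delta=y$ and $0<\delta\le1$. Theorem 3.1, applied with $\bar\nu$, gives $k_*\le k_\delta:=\lceil c'\delta^{-2/(2\bar\nu+1)}\rceil$ with $c'$ independent of $p$. By monotonicity and (4.1),
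$$\|x_{k_*}^\delta-\hat x\|\ge\|x_{k_\delta}-\hat x\|\ge c\,|p_{n(k_\delta)}|\,\delta^{\frac{2\bar\nu}{2\bar\nu+1}}.$$
Thus the order in (3.2) is exact in the worst case, and the method saturates at $\sqrt\delta$.

**EXAMPLE 4.2.** *The constant $2$ in the condition $B^2<2\gamma$ cannot be enlarged, and $q>\frac12$ cannot be allowed.*

Let $X=Y=\mathbb R$, $\hat x=0$, $x_0=1$, $\sigma>0$ and $B=\sigma^{1-2q}$. Start from $F(x)=2\sigma x/B^2$. Alter it smoothly near $1$, by a uniformly small amount, so that $F(1)$ is unchanged and $F'(1)=\sigma$. Then $(\mathcal B_2)$ and $(\mathcal B_3)$ hold, and the cone inequality in $(\mathcal B_1)$ holds with $\gamma$ as close to $B^2/2$ as we wish. However, $x_k=(-1)^k$.

For $q>\frac12$, take the linear map $F=\operatorname{diag}(1,\sigma)$ on $\mathbb R^2$, with $\hat x=0$ and $x_0=(0,1)$. Then $x_{k+1}=(1-\sigma^{2-4q})x_k$, which diverges for small $\sigma$.

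**EXAMPLE 4.3.** *The assumptions $(\mathcal B)$ can hold at any distance from the solution.*

Let $X=Y=L^2(0,1;\mathbb R^m)$ and $(Jx)(t)=\int_0^tx(s)\,ds$. Define $F(x)=\varphi\circ Jx$, where $\varphi:\mathbb R^m\to\mathbb R^m$ has a derivative with Lipschitz constant $\ell$ and satisfies
$$\varphi'(0)=I,\qquad \sup\|\varphi'-I\|\le a<1.$$
Take $x_0=0$, so that $K=J$ and $B\le1$. Let $\hat x\ne0$ be arbitrary and put $e=x-\hat x$.

We have $\|F(x)-y-Je\|\le a\|Je\|$. As in Lemma 2.1, this gives $(\mathcal B_1)$ with $\gamma=(1+a)^{-1}>\frac12$ and $\kappa=(1-a)^{-1}$. Since $\|Je\|_\infty\le\|e\|$,
$$\|F(x)-y-F'(\hat x)e\|\le\frac\ell2\|e\|\|Je\|\le\frac{\ell\,\|e\|}{2(1-a)}\|F(x)-y\|.$$
Thus $(\mathcal B_2)$ and $(\mathcal B_3)$ hold as well.

For instance, every $\hat x\in H^1(0,1;\mathbb R^m)$ with $\hat x(1)=0$ lies in $R(J^*)=R(A^{1/2})$. Theorems 2.8 and 3.1 then give the rates $O(k^{-1/2})$ and $O(\sqrt\delta)$ for every $0\le q\le\frac12$, however large $\hat x$ is.
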